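# Linear Regression with Deleted Responses: Unlabeled Ordered Sampling in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression when some responses are deleted and the positions of the deletions are not recorded. The learner sees $n$ Gaussian covariates in $\mathbb R^d$ and an ordered subsequence of their responses. This is the unlabeled ordered sampling problem of Haghighatshoar and Caire. When a constant fraction is deleted and $n=O(d)$, earlier guarantees require exhaustive search or a starting point that is already partly aligned. For randomly placed deletions, we give a polynomial-time algorithm that needs neither. It works with $O(d)$ covariates at every fixed deletion rate and signal-to-noise ratio, and it recovers the regression vector exactly in the absence of noise. When the signal-to-noise ratio is at most one, we determine the minimax rate in all parameters up to an absolute constant, and the algorithm attains it. For worst-case placements of a small fraction $q$ of deletions, the algorithm runs in time $e^{O(q^2d)}\,\mathrm{poly}(n)$ at constant signal-to-noise ratio. A low-degree lower bound matches this exponent up to logarithmic factors.

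## 1 Introduction

A common way to identify a system is to probe it with known inputs and regress the responses on them. Often the responses travel over an unreliable link, or are logged by a device that shares no clock with the source. Some are lost. The rest arrive in the right order, but nothing marks the gaps.

This is much more damaging than ordinary missing data. Each deletion shifts the index of every later response, so after a short prefix almost no response can be matched to its input. Given the regression vector, dynamic programming would find a good alignment. Given the alignment, least squares would find the regression vector. The learner starts with neither, and there are exponentially many candidates for both.

Haghighatshoar and Caire (2018) named this problem *unlabeled ordered sampling*. They showed that $O(d)$ Gaussian measurements suffice for stable recovery by exhaustive search when the deleted fraction is small, and they proposed alternating minimization as an efficient substitute. Their analysis of that method is local: it needs an initial alignment that is correct on a constant fraction of the responses. To our knowledge, it has remained open whether any polynomial-time algorithm succeeds from $O(d)$ measurements under a constant rate of deletions, even for random deletions and no noise. Our goal is to answer this question.

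### 1.1 Our contributions

Let $p$ be the fraction of responses kept and $q=1-p$. Let $\gamma$ measure the correlation between a response and its linear predictor; Section 2 gives the definition.

Our main result, Theorem 2, is a polynomial-time algorithm for random deletions. It estimates the direction of the regression vector with squared error $O(d/n_{\rm eff})$, where
$$n_{\rm eff}(\gamma)=\frac{\gamma^4p^3\,n}{q+\gamma^2}. \tag{1}$$
There are no logarithmic factors, and $p$ and $\gamma$ may be arbitrarily small. The algorithm reads only the signs of the responses, so it also learns noisy halfspaces and logistic models. It is a power iteration over approximate alignments (Theorem 1) whose resolution triples at every step. Started from its output, alternating minimization reaches an error proportional to the noise level, and is exact without noise (Theorem 4).

Second, we show that the rate $d/n_{\rm eff}$ is minimax optimal whenever the signal-to-noise ratio is at most one (Theorem 5). In this regime, unlimited computation improves the error by at most a constant factor.

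Third, we quantify the role of randomness in the deletions. For an arbitrary pattern with $q\le c\gamma^2$, the algorithm succeeds in time $\exp(O(q^2d/\gamma^4))\,\mathrm{poly}(n)$ (Theorem 6). For a suitable distribution on patterns, polynomials of degree $o(q^2d/(\gamma^4\log^4n))$ cannot even detect that the responses depend on the covariates (Theorem 7).

### 1.2 Related literature

Most work on regression without correspondence concerns an unknown permutation of the responses. Unnikrishnan et al. (2018) prove identifiability from $2d$ noiseless measurements. Pananjady et al. (2018) and Lufkin et al. (2024) show that recovering the permutation requires a signal-to-noise ratio polynomial in $n$. Hsu et al. (2017) give an approximation scheme with running time exponential in $d$, and a lattice algorithm that needs all responses to be present and noiseless. In our setting, responses are missing and noisy, but their order is preserved. The exhaustive-search guarantee of Haghighatshoar and Caire (2018) is uniform over deletion patterns, whereas our patterns are independent of the data.

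A second line of work learns from side information about the correspondence. Applebaum et al. (2026) estimate label-weighted moments from windows of candidate inputs, using the fact that the wrong candidates behave like draws from the marginal distribution. Chen et al. (2026) construct pseudo-labels for general candidate graphs. The expectation in our Lemma 9 rests on the same cancellation. These methods do not estimate the correspondence. Under random deletions, a window fixed in advance must have width of order $\sqrt n$. This leaves about $\sqrt n$ effective samples and leads to a requirement of order $n\gtrsim d^2$.

Technically, the closest work concerns the deletion channel. Holden et al. (2019) and Jeong and Pernice (2026) align a string with its trace through block sums and majorities. Sun (2026) adds a quantized grid of offsets and shows that i.i.d. inputs have information rate of order $\gamma^4p^3$ on a noisy binary deletion channel with $p\le 1/2$. Theorem 1 adapts these devices to a uniform high-probability statement. Our lower bounds use the overlap second moment of Pernice et al. (2024), Jeong and Pernice (2026), and Sun (2026). Those alignment arguments compare the output with a given scalar input sequence. Here that sequence is an unknown element of a $d$-dimensional subspace, and the difficulty is to find it efficiently.

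Our algorithm also draws on projected power iterations (Yuan and Zhang, 2013), coarse-to-fine time warping (Salvador and Chan, 2007), and the splitting of Gaussian data by added noise (Leiner et al., 2021).

## 2 Preliminaries and Notation

### 2.1 The deletion process

Pairs $(X_1,Z_1),\dots,(X_n,Z_n)$ are drawn i.i.d., with $X_i\sim N(0,I_d)$ and $d\ge2$. A *pattern* $\tau=(\tau_1<\dots<\tau_m)$ in $[n]$, with $1\le m<n$, is chosen independently of the pairs. The learner observes the matrix $X\in\mathbb R^{n\times d}$ with rows $X_i$, and the sequence
$$Y_j=Z_{\tau_j},\qquad j=1,\dots,m.$$
We set $p=m/n$ and $q=1-p$. The pattern is *uniform* if it is a uniformly random $m$-subset of $[n]$. Independent deletions at a common rate produce a uniform pattern once we condition on $m$.

### 2.2 Mathematical formalization

**The linear model.** Here $Z_i=\langle\theta,X_i\rangle+\sigma\xi_i$, with $\theta\ne0$ and independent $\xi_i\sim N(0,1)$. We write $w=\theta/\|\theta\|$ and $\rho=\|\theta\|/\sqrt{\|\theta\|^2+\sigma^2}$. The signal-to-noise ratio is at most one exactly when $\rho^2\le1/2$.

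**The binary model.** Here $Z_i\in\{-1,1\}$ has mean zero, and its conditional law depends on $X_i$ only through $\langle w,X_i\rangle$, for a unit vector $w$. The learner knows a number $\gamma$ with
$$0<\gamma\le\gamma_*:=\mathbb E[Z_i\langle w,X_i\rangle]\le1.$$
Taking signs turns the linear model into a binary model with $\gamma_*=\rho\sqrt{2/\pi}$.

**Learning goal.** We estimate $w$ in Euclidean norm. Section 4.2 treats $\theta$ itself. Running times count arithmetic operations.

**Further notation.** Let $a=Xw\in\mathbb R^n$. Let $S_i=\mathbf 1\{i\in\tau\}$ and $N(i)=S_1+\dots+S_i$, and call $R(i)=N(i)-pi$ the *drift*. For a pattern $\pi$, we write $X_\pi$ and $a_\pi$ for the selected rows and entries. The *overlap* of two patterns is $\omega(\tau,\tau')=|\{j:\tau_j=\tau'_j\}|$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\delta\in(0,1/2)$.

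## 3 A Small Family of Pseudo-Labels

We work in the binary model. If a vector $u\in\mathbb R^n$ correlates with $a$, then $X^\top u$ has a component along $w$. We build candidates for $u$ from $Y$ by guessing the drift up to an error of order $r$. Under a uniform pattern, the drift takes about $r^2/(pq)$ steps to move by $r$, so few guesses are needed.

Fix an odd integer $r\ge1$ and a real number $H\ge1$. Cut $Y$ into consecutive *bins* of $r$ labels. Let $\mu_s\in\{-1,1\}$ be the majority in bin $s$ for $1\le s\le\lfloor m/r\rfloor$, and let $\mu_s=0$ for all other integers $s$. Set
$$L=\Big\lfloor \frac{n}{2^{12}H}\Big\rfloor,\qquad B=\Big\lfloor\frac n{2L}\Big\rfloor,$$
and cut the first $BL$ covariates into $B$ consecutive *blocks* of length $L$. The allowed *offsets* are
$$\mathcal O=\Big\{o\in\mathbb Z^B:\ o_1=0,\ \sum_{b<B}|o_{b+1}-o_b|\le3B\Big\}.$$
For $o\in\mathcal O$ and $i$ in block $b$, define the guessed bin and the pseudo-label by
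$$g_o(i)=\Big\lceil\frac{p(i-1)+o_br/8+1/2}{r}\Big\rceil,\qquad u_o(i)=\frac{\mu_{g_o(i)}}{\sqrt n}. \tag{2}$$
Put $u_o(i)=0$ for $i>BL$, and let $\mathcal U(r,H)=\{u_o:o\in\mathcal O\}$. These vectors depend only on $Y$ and have norm at most one. Finally, let
$$\Lambda(r)=\gamma p\sqrt{n/r}.$$

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ such that the following holds. Let $1\le H\le c_0\Lambda(r)^2$, and assume one of these conditions:*

- *(U) the pattern is uniform and $H\ge npq/r^2$;*
- *(F) the pattern is fixed and $H\ge npq/r$.*

*Then $|\mathcal O|\le e^{C_0H}$, and any linear function can be maximized over $\mathcal U=\mathcal U(r,H)$ in time $O(n^4)$. Moreover, with probability at least $1-C_0e^{-H}$,*
$$\max_{u\in\mathcal U}\langle u,a\rangle\ge\frac{\Lambda(r)}{50},\qquad \min_{u\in\mathcal U}\langle u,a\rangle\ge-C_0\sqrt H.$$

The full proof is in Appendix A.

*Proof sketch.* A covariate assigned to the wrong bin contributes zero in expectation. A kept covariate assigned to the right bin contributes at least $\gamma/\sqrt{2rn}$, because its label decides the majority with probability at least $1/\sqrt{2r}$. Rounding the true drift gives an offset that assigns a constant fraction of the kept covariates correctly. Each $\langle u_o,a\rangle$ has sub-Gaussian fluctuations of constant size, and a union bound completes the proof. ∎

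## 4 From Pseudo-Labels to a Polynomial-Time Algorithm

Suppose for a moment that $p$ and $\gamma$ are constants. At resolution $r\asymp\sqrt n$ the family $\mathcal U$ can be enumerated, but its best correlation $\Lambda\asymp n^{1/4}$ is far below the noise $\sqrt d$ in $X^\top u$. At constant resolution the correlation is of order $\sqrt n$, but the family is exponentially large. We pass from the first regime to the second in logarithmically many steps.

### 4.1 The algorithm

A *schedule* is a list $(r_k,H_k)_{k=0}^K$ with $r_k=3^{K-k}r_*$ for an odd integer $r_*$. Write $\mathcal U_k=\mathcal U(r_k,H_k)$ and $\Lambda_k=\Lambda(r_k)$.

**Algorithm 1.**

1. Draw $W\in\mathbb R^{n\times d}$ with i.i.d. standard Gaussian entries. Set $X^\pm=X\pm W$ and $M=X^+(X^+)^\top-2(d-1)I_n$.
2. Find $u_0\in\arg\max_{u\in\mathcal U_0}u^\top Mu$ by enumeration.
3. For $k=1,\dots,K$, find $u_k\in\arg\max_{u\in\mathcal U_k}u^\top Mu_{k-1}$ by dynamic programming.
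4. Return $\widehat w=(X^-)^\top u_K/\|(X^-)^\top u_K\|$.

Let $A$ be a sufficiently large absolute constant and $t=\log(A/\delta)$. For uniform patterns we use the schedule
$$r_*=\text{the least odd integer}\ge\frac{Aq}{\gamma^2p},\qquad K=\min\Big\{k\ge0:\frac{npq}{9^kr_*^2}\le t\Big\},\qquad H_k=\frac{npq}{r_k^2}+t. \tag{3}$$

We can now state our main result.

**Theorem 2.** *Consider the binary model with a uniform pattern, and suppose $n_{\rm eff}(\gamma)\ge C(d+\log(1/\delta))$. Algorithm 1 with schedule (3) runs in time $O(nd\,\delta^{-C}+(nd+n^4)\log n)$. With probability at least $1-\delta$,*
$$\|\widehat w-w\|^2\le C\,\frac{d+\log(1/\delta)}{n_{\rm eff}(\gamma)}.$$

Two obstacles arise. The early iterates have vanishing normalized correlation with $a$, so a local convergence argument does not apply. Also, every step uses the same data, since fresh data at each step would cost a logarithmic factor. The full proof is in Appendix B.1.

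*Proof sketch.* The matrix $M$ is a rank-one signal plus a centered Wishart matrix. Uniformly over $\mathcal U_k\times\mathcal U_{k-1}$, the Wishart part contributes $O(\sqrt{dH_k}+H_k)$. If $u_{k-1}$ has correlation of order $\Lambda_{k-1}$ with the signal, then the best signal contribution is of order $\Lambda_k^2$. Both $\Lambda_k^2$ and $\sqrt{H_k}$ scale as $1/r_k$, so
$$\frac{\Lambda_k^2}{\sqrt{dH_k}}\asymp\sqrt{\frac{\gamma^4p^3n}{qd}}$$
does not depend on the resolution. One sample-size condition therefore carries the induction through every level. The term $H_k$ stays negligible down to $r_*$. In the last step, the part of $X^-$ orthogonal to $w$ is independent of $u_K$. ∎

**Remark 3.** Subtracting $2(d-1)I_n$ matters. Without it, Step 3 would reward agreement with the previous iterate by a term of order $d$. When $n\asymp d$, the signal at the first levels is only of order $\sqrt d$.

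Here are some special cases of Theorem 2, for constant $\delta$ and target error $\epsilon\le1$.

1. **Constant $p$ and signal-to-noise ratio.** Then $n=O(d/\epsilon^2)$ suffices, as in ordinary regression.
2. **Heavy deletion.** For $p\le1/2$, it suffices that $n=O(d/(\gamma^4p^3\epsilon^2))$.
3. **Light deletion.** For $q\le\min\{\gamma^2,1/2\}$, we have $n_{\rm eff}\asymp\gamma^2n$, so the deletion rate drops out of the bound.
4. **Noisy halfspaces.** If $\operatorname{sign}\langle w,X_i\rangle$ is flipped with probability $\eta<1/2$, the theorem applies with $\gamma=(1-2\eta)\sqrt{2/\pi}$.

### 4.2 Stable and exact recovery

In the linear model, run Algorithm 1 on the signs of $Y$ with $\gamma=1/2$ and confidence parameter $\delta/4$. Set $\theta_0=\widehat w\,\|Y\|/\sqrt m$. Then apply the alternating minimization of Haghighatshoar and Caire (2018):
$$\pi_l\in\arg\min_{\pi}\|Y-X_\pi\theta_l\|,\qquad\theta_{l+1}\in\arg\min_{\vartheta}\|Y-X_{\pi_l}\vartheta\|. \tag{4}$$
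The first minimum is over patterns, and dynamic programming finds it in time $O(nd+nm)$.

**Theorem 4.** *For every $p_0\in(0,1)$ there are $c,C>0$, depending only on $p_0$, such that the following holds. Let the pattern be uniform, $p\ge p_0$, $\sigma\le c\|\theta\|$, and $n\ge C(d+\log(1/\delta))$. With probability at least $1-\delta$,*
$$\|\theta_l-\theta\|\le2^{-l}\|\theta\|+C\sigma\qquad\text{for all }l\ge0,$$
*and, if $\sigma=0$, then $\theta_l=\theta$ for all $l\ge C\log(n/\delta)$.*

The proof is in Appendix B.2.

### 4.3 Optimality of the rate

**Theorem 5.** *Consider the linear model with a uniform pattern and known $\|\theta\|$ and $\sigma$, with $\rho^2\le1/2$. For every estimator $\widehat w$ there is a unit vector $w$ such that, with probability at least $1/8$,*
$$\|\widehat w-w\|^2\ge c\min\Big\{1,\frac d{n_{\rm eff}(\rho)}\Big\}.$$

Since $n_{\rm eff}(\rho\sqrt{2/\pi})\asymp n_{\rm eff}(\rho)$, Theorems 2 and 5 determine the minimax rate simultaneously in $n,d,p$ and $\rho$. The proof, in Appendix B.3, first bounds the information that $Y$ carries about the linear predictor. It then shows that a component holding a $1/k$ share of the predictor's variance receives only an $O(1/k)$ share of this bound.

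### 4.4 Robustness to the deletion pattern

For an arbitrary pattern, the drift may move by $r$ within about $r/q$ steps. The coarse levels then have too little signal, and the enumeration must start at a finer resolution.

**Theorem 6.** *Consider the binary model with any fixed pattern. Suppose $q\le c\gamma^2$ and $\gamma^2n\ge C(d+\log(1/\delta))$. With a schedule that does not depend on the pattern, Algorithm 1 runs in time $\exp(Cq^2d/\gamma^4)\,\mathrm{poly}(n,1/\delta)$. With probability at least $1-\delta$,*
$$\|\widehat w-w\|^2\le C\,\frac{d+\log(1/\delta)}{\gamma^2n}.$$

We complement this in the low-degree framework (Kunisky et al., 2019). Let $Q$ be the law under which all entries of $X$ and $Y$ are independent standard Gaussians.

**Theorem 7.** *For all $1\le m<n$ there is a distribution $\nu$ on patterns with the following property. Let $P$ be the law of $(X,Y)$ in the linear model with $\tau\sim\nu$, an independent uniform unit vector $w$, and $\|\theta\|^2+\sigma^2=1$. If*
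$$x:=\frac{C\rho^4D\log^4n}{\min\{p,q\}^2\,d}\le\frac12,$$
*then every polynomial $f(X,Y)$ of degree at most $D$ satisfies $(\mathbb E_Pf-\mathbb E_Qf)^2\le2x\operatorname{Var}_Qf$.*

Both proofs are in Appendix B.4.

**Remark 8.** Theorem 7 is a statement about polynomials. It gives evidence that worst-case patterns are computationally hard, but it is not a lower bound for all algorithms. For constant $p$ and any $n$ polynomial in $d$, it rules out degrees $o(d/\log^4d)$. For uniform patterns, by contrast, Theorem 2 gives a polynomial-time algorithm at $n=O(d)$.

## 5 Conclusions and Future Work

Under random deletions, unlabeled ordered sampling can be solved in polynomial time from a linear number of measurements. At signal-to-noise ratio at most one, the resulting error is minimax optimal. For worst-case patterns, our algorithm and low-degree bound identify the same exponent up to logarithmic factors. Several questions remain.

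- Our constants are large, including the exponent of $1/\delta$, and we have not evaluated the algorithm empirically.
- When $\sigma\ll\|\theta\|$ and $n\gg d$, we do not obtain the rate $\sigma\sqrt{d/n}$ of ordinary least squares.
- We use isotropic Gaussian covariates and a known lower bound $\gamma$. General designs, and patterns that depend on the data, are not covered.

## A Proofs for Section 3

Lemma 11 and the standard facts (G1)–(G3) are stated in Appendix A.2.

### A.1 Proof of Theorem 1

Take $c_0\le2^{-16}$. Since $\Lambda(r)^2\le pn/r$, we have $n/(2^{12}H)\ge16r/p$. Hence
$$pL\ge8r,\qquad2^{10}H\le B\le2^{12}H,\qquad n/4\le BL\le n/2. \tag{5}$$
Define the *true bin* of $i$ by $\beta(i)=\lceil(N(i-1)+1/2)/r\rceil$. This is nondecreasing in $i$, and $\beta(\tau_j)$ is the bin containing $Y_j$. Thus, given $\tau$, the majority $\mu_s$ is a function of $\{Z_i:i\in\tau,\ \beta(i)=s\}$. Let
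$$m_o=\big|\{i\le BL:\ i\in\tau,\ g_o(i)=\beta(i)\le\lfloor m/r\rfloor\}\big|$$
count the correctly assigned covariates. Let $\kappa_r=2^{1-r}\binom{r-1}{(r-1)/2}$, which is at least $1/\sqrt{2r}$.

We first describe the correlation of a single candidate.

**Lemma 9.** *For every fixed $\tau$ and $o\in\mathcal O$,*
$$\mathbb E\langle u_o,a\rangle=\frac{\kappa_r\gamma_*m_o}{\sqrt n},\qquad\big\|\langle u_o,a\rangle-\mathbb E\langle u_o,a\rangle\big\|_{\psi_2}\le C.$$

*Proof.* Split $\sqrt n\langle u_o,a\rangle=\sum_{i\le BL}\mu_{g_o(i)}a_i$ as $T_<+T_=+T_>$, according to whether $g_o(i)$ is less than, equal to, or greater than $\beta(i)$.

In $T_<$, the coefficient of $a_i$ is bounded by one and is determined by pairs with index less than $i$. Conditioning successively gives $\mathbb ET_<=0$ and $\mathbb Ee^{\lambda T_<}\le e^{\lambda^2n/2}$ for all $\lambda$. Revealing the pairs in reverse order gives the same for $T_>$.

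Next, write $T_==\sum_s\mu_s\sum_{i\in I_s}a_i$, where $I_s=\{i\le BL:g_o(i)=\beta(i)=s\}$. Term $s$ depends only on pairs with true bin $s$, so the terms are independent. Its absolute value is at most that of a $N(0,|I_s|)$ variable. By (G1), $\|T_=-\mathbb ET_=\|_{\psi_2}\le C\sqrt n$.

For $i\in I_s$, we have $\mathbb E[\mu_sa_i]=0$ unless $i\in\tau$ and $s\le\lfloor m/r\rfloor$. In that case, the other $r-1$ labels in the bin are independent fair signs, and they tie with probability $\kappa_r$. If they tie, then $\mu_s=Z_i$. Otherwise they determine $\mu_s$, and $a_i$ has conditional mean zero. Thus $\mathbb E[\mu_sa_i]=\kappa_r\gamma_*$. ∎

We next show that some offset assigns many covariates correctly.

**Lemma 10.** *There is an $o\in\mathcal O$ with $m_o\ge pn/32$. This holds always under (F), and with probability at least $1-8e^{-H}$ under (U).*

*Proof.* Call block $b$ *good* if
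$$|R(i)-R((b-1)L)|\le r/16\qquad\text{for all }(b-1)L\le i\le bL.$$
Let $\Delta_b=R(bL)-R((b-1)L)$. Consider the event
$$\text{at least }B/2\text{ blocks are good, and}\quad\sum_{b\le B}8|\Delta_b|/r\le2B. \tag{6}$$

**The event (6) suffices.** Let $o_b$ be an integer nearest to $8R((b-1)L)/r$. Then $o_1=0$ and $|o_{b+1}-o_b|\le1+8|\Delta_b|/r$, so $o\in\mathcal O$.

If $i=\tau_j$ lies in a good block, the numerator of $g_o(i)$ in (2) is within $r/8$ of $j-1/2$. Call $j$ *central* if $j-1/2$ is at distance more than $r/8$ from $r\mathbb Z$. For central $j$, we get $g_o(i)=\beta(i)$. Among any $r$ consecutive integers, the number that are not central is $2\lfloor r/8+1/2\rfloor\le r/2$.

A good block contains at least $pL-r/16$ kept indices, and their ranks $j$ are consecutive. After we discard ranks in the last incomplete bin, at least $pL-2r$ consecutive ranks remain. At least $(pL-3r)/2\ge pL/4$ of them are central. Therefore $m_o\ge pLB/8\ge pn/32$.

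**Case (F).** We have $\sum_i|S_i-p|=2npq\le2Hr$. Each bad block contributes more than $r/16$ to this sum, so there are at most $32H\le B/2$ bad blocks. Also, $\sum_b8|\Delta_b|/r\le16H\le2B$.

**Case (U).** First let the $S_i$ be i.i.d. Bernoulli$(p)$, so that the blocks are independent. We have $Lpq/r^2\le2^{-12}$. By Kolmogorov's inequality, a block is bad with probability at most $1/16$. Hence more than half are bad with probability at most $2^B16^{-B/2}=2^{-B}$.

Next, $\mathbb Ee^{\lambda(S_i-p)}\le\exp(pq(e^{|\lambda|}-1-|\lambda|))$ and $e^{8/r}-1-8/r\le e^8/r^2$. These give
$$\mathbb Ee^{8|\Delta_b|/r}\le2\exp(e^8/2^{12})\le e^{3/2}.$$
By Markov's inequality, the second part of (6) fails with probability at most $e^{-B/2}$. So (6) fails with probability at most $2e^{-H}$. The event depends only on $S_1,\dots,S_{BL}$, and Lemma 11 transfers the bound to uniform patterns at the cost of a factor $4$. ∎

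*Proof of Theorem 1.* An offset is determined by the signs and absolute values of its increments. Hence $|\mathcal O|\le2^B\binom{4B}B\le2^{5B}\le e^{CH}$.

A linear function of $u_o$ is a sum over blocks, in which term $b$ depends only on $o_b\in[-3B,3B]$. Tabulating these terms takes time $O(nB)$. We then use dynamic programming over the block, its offset, and the variation spent so far. There are $O(B^3)$ states with $O(B)$ transitions each, so the time is $O(n^4)$.

Condition on $\tau$. By Lemma 9 and a union bound, with probability at least $1-2e^{-H}$ every $\langle u_o,a\rangle$ is within $C\sqrt H$ of its mean. All means are nonnegative, which proves the bound on the minimum. The offset in Lemma 10 has mean at least $\Lambda(r)/(32\sqrt2)\ge\Lambda(r)/46$. Since $\sqrt H\le\sqrt{c_0}\Lambda(r)$, a small enough $c_0$ proves the bound on the maximum. ∎

### A.2 Ancillary results

We use the following standard facts (Vershynin, 2018; Davidson and Szarek, 2001). Here $\psi_2$ and $\psi_1$ denote the sub-Gaussian and sub-exponential norms.

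- **(G1)** Independent variables satisfy $\|\sum_i(V_i-\mathbb EV_i)\|_{\psi_2}^2\le C\sum_i\|V_i\|_{\psi_2}^2$.
- **(G2)** We have $\|VV'\|_{\psi_1}\le\|V\|_{\psi_2}\|V'\|_{\psi_2}$. A sum of $l$ independent variables with $\psi_1$-norm at most one deviates from its mean by more than $C(\sqrt{lx}+x)$ with probability at most $2e^{-x}$.
- **(G3)** An $l\times d$ standard Gaussian matrix has norm at most $\sqrt l+\sqrt d+x$. If $l\ge d$, its least singular value is at least $\sqrt l-\sqrt d-x$. Each bound fails with probability at most $e^{-x^2/2}$.

**Lemma 11.** *For a uniform pattern and $n'\le\lceil n/2\rceil$, the law of $(S_1,\dots,S_{n'})$ has density at most $4$ with respect to i.i.d. Bernoulli$(p)$ variables.*

*Proof.* Let $l=n-n'\ge n/3$. At a string with $s$ ones, the density is
$$\mathbb P(\mathrm{Bin}(l,p)=m-s)\,/\,\mathbb P(\mathrm{Bin}(n,p)=m).$$
The denominator is at least $1/\sqrt{8npq}$ (Cover and Thomas, 2006, Lemma 17.5.1). For $|\phi|\le\pi$,
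$$|q+pe^{\mathrm i\phi}|^2=1-4pq\sin^2(\phi/2)\le e^{-4pq\phi^2/\pi^2}.$$
Fourier inversion bounds the numerator by $\sqrt{\pi/(8lpq)}$. The ratio is at most $\sqrt{3\pi}<4$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 2

We analyze a general schedule, so that the same argument gives Theorem 6.

**Lemma 12.** *There is an absolute constant $c_1>0$ such that the following holds. Let $t\ge1$, and suppose that:*

1. *$H_0\le\dots\le H_K$, and $H_k\ge t+k$ for all $k$;*
2. *each $(r_k,H_k)$ satisfies (U) or (F), according to the type of pattern;*
3. *$\sqrt{dH_k}+H_k\le c_1\Lambda_k^2$ for all $k$.*

*Then, with probability at least $1-Ce^{-t}$, Algorithm 1 returns $\widehat w$ with $\|\widehat w-w\|^2\le C(d+t)/\Lambda_K^2$.*

*Proof.* Set $z=Ww$, $a^\pm=a\pm z$, and $G^\pm=X^\pm(I-ww^\top)$. Then $X^\pm=a^\pm w^\top+G^\pm$.

The matrix $X(I-ww^\top)$ is independent of $(a,Y)$. Also, the sum and difference of two i.i.d. centered Gaussian matrices are independent. Hence $(a,Y)$, $z$, $G^+$ and $G^-$ are mutually independent. We can write
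$$M=a^+(a^+)^\top+\Xi,\qquad\Xi=2\sum_{l=1}^{d-1}(g_lg_l^\top-I_n),$$
where the $g_l$ are i.i.d. $N(0,I_n)$ vectors determined by $G^+$.

**Uniform bounds.** Let $\eta=10^{-5}$ and $\mathcal U_{-1}=\mathcal U_0$. Given $Y$, the set $\mathcal U_k\times\mathcal U_{k-1}$ consists of at most $e^{2C_0H_k}$ fixed pairs of vectors of norm at most one. Apply (G2), Gaussian tail bounds and a union bound. With probability at least $1-4e^{-H_k}$, all these pairs $(u,v)$ satisfy
$$|u^\top\Xi v|\le C(\sqrt{dH_k}+H_k)\le\eta\Lambda_k^2,\qquad|\langle u,z\rangle|\le C\sqrt{H_k}\le\eta\Lambda_k, \tag{7}$$
provided $c_1$ is small enough. Taking also $c_1\le c_0$ and $C_0\sqrt{c_1}\le\eta$, Theorem 1 and (7) give
$$\max_{u\in\mathcal U_k}\langle u,a^+\rangle\ge\Lambda_k/60,\qquad\min_{u\in\mathcal U_k}\langle u,a^+\rangle\ge-2\eta\Lambda_k. \tag{8}$$
Since $H_k\ge t+k$, both (7) and (8) hold for all $k$ with probability at least $1-Ce^{-t}$. We work on this event.

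**Induction over resolutions.** We claim that $\langle u_k,a^+\rangle\ge\Lambda_k/100$ for every $k$. For $k=0$, the optimality of $u_0$ gives
$$\langle u_0,a^+\rangle^2\ge(1/3600-2\eta)\Lambda_0^2\ge(\Lambda_0/100)^2.$$
The second inequality in (8) rules out the negative sign.

For $k\ge1$, let $u^*$ attain the maximum in (8). The optimality of $u_k$ and (7) give
$$\langle u_k,a^+\rangle\langle u_{k-1},a^+\rangle\ge\langle u^*,a^+\rangle\langle u_{k-1},a^+\rangle-2\eta\Lambda_k^2.$$
Divide by $\langle u_{k-1},a^+\rangle\ge\Lambda_k/(100\sqrt3)$. This yields
$$\langle u_k,a^+\rangle\ge(1/60-200\sqrt3\,\eta)\Lambda_k\ge\Lambda_k/100.$$

**The output.** We have the orthogonal decomposition
$$(X^-)^\top u_K=\langle u_K,a^-\rangle w+(G^-)^\top u_K.$$
By (7), $\langle u_K,a^-\rangle=\langle u_K,a^+\rangle-2\langle u_K,z\rangle\ge\Lambda_K/200$. Since $u_K$ is independent of $G^-$, the variable $\|(G^-)^\top u_K\|^2$ is stochastically dominated by $2\chi^2_{d-1}$. It is at most $C(d+t)$ with probability at least $1-2e^{-t}$. Finally, $\|\widehat w-w\|$ is at most the tangent of the angle between $\widehat w$ and $w$, which is $\|(G^-)^\top u_K\|/\langle u_K,a^-\rangle$. ∎

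*Proof of Theorem 2.* Choose $A\ge\max\{2,14/c_1\}$ large enough that $t\ge1$ and the failure probability in Lemma 12 is at most $\delta$. By the hypothesis of the theorem, we may assume $n_{\rm eff}\ge A^2(d+t)$. Since $r_*\le Aq/(\gamma^2p)+2$,
$$\Lambda_K^2\ge\frac{\gamma^4p^3n}{Aq+2\gamma^2p}\ge\frac{n_{\rm eff}}A. \tag{9}$$
Condition (U) and the monotonicity of $H_k$ hold by construction, and $H_0\le2t$. We check the remaining conditions of Lemma 12.

If $K=0$, then $H_0\ge t$ and $\sqrt{dH_0}+H_0\le3(d+t)\le3\Lambda_0^2/A$.

If $K\ge1$, set $V_k=npq/r_k^2$. The minimality of $K$ gives $V_k>9^{k-1}t$ for all $k\ge0$. Thus $t+k\le H_k\le10V_k$. Moreover,
$$\frac{\Lambda_k^2}{V_k}=\frac{\gamma^2pr_k}q\ge A,\qquad\frac{\Lambda_k^4}{V_k}=\frac{\gamma^4p^3n}q\ge A^2d.$$
Therefore $\sqrt{dH_k}+H_k\le(\sqrt{10}+10)\Lambda_k^2/A\le c_1\Lambda_k^2$.

Lemma 12 and (9) prove the error bound. Multiplying a vector by $M$ costs $O(nd)$. Step 2 examines at most $e^{2C_0t}\le\delta^{-C}$ vectors, and Step 3 solves $K=O(\log n)$ dynamic programs. This gives the running time. ∎

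### B.2 Proof of Theorem 4

By scaling, assume $\|\theta\|=1$, so that $Y=a_\tau+\sigma\xi_\tau$. In this subsection, constants may depend on $p_0$.

**Three events.** Let $\eta=p_0/32$. We claim that there are $\epsilon,\zeta\in(0,1)$, depending only on $p_0$, such that the following hold with probability at least $1-Ce^{-cn}$. Here $s=\lceil\epsilon n\rceil$.

- (a) $\|X\|\le2\sqrt n$, $\|\xi_\tau\|\le2\sqrt n$, and the least singular value of $X_\tau$ is at least $3\sqrt m/4$.
- (b) Every submatrix of $X$ with at most $s$ rows has norm at most $\eta\sqrt n$.
- (c) Every pattern $\pi$ with $\pi_j\ne\tau_j$ for at least $s$ values of $j$ satisfies $\|a_\pi-a_\tau\|\ge\zeta\sqrt n$.

Condition on $\tau$. Item (a) follows from (G3) and $n\ge Cd$. For (b), apply (G3) with $x=\eta\sqrt n/2$ and take a union bound over $\binom ns\le(en/s)^s$ subsets, with $\epsilon$ small enough.

For (c), fix $\pi$. There are $s'=\lceil s/2\rceil$ positions at which $\pi_j-\tau_j$ is nonzero and has the same sign. Reveal the differences $a_{\pi_j}-a_{\tau_j}$ at these positions in increasing order of $j$. Each contains a standard Gaussian whose index exceeds all other indices used so far. Their joint density is therefore at most one. Bounding the volume of a ball gives
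$$\mathbb P\big(\|a_\pi-a_\tau\|<\zeta\sqrt n\big)\le(2\pi e\,\zeta^2n/s')^{s'/2}\le4^{-n}$$
for small enough $\zeta$, where the factor $2\pi e$ is the numerical constant. A union bound over at most $2^n$ patterns proves (c).

**Initialization.** Write $e_l=\|\theta_l-\theta\|$, and assume $\sigma\le\zeta\sqrt{p_0}/100$. Then $\gamma_*\ge1/2$, and $n_{\rm eff}(1/2)\ge p_0^3n/20$. Also, $\|Y\|^2\sim(1+\sigma^2)\chi_m^2$. By Theorem 2 and (G2), with probability at least $1-\delta/4-Ce^{-cn}$,
$$e_0\le\|\widehat w-w\|+\big|\|Y\|/\sqrt m-1\big|\le\zeta/10.$$

**Contraction.** Suppose $e_l\le\zeta/10$, and let $\pi$ be the pattern chosen in round $l$ of (4). By optimality, $\|Y-X_\pi\theta_l\|\le\|Y-X_\tau\theta_l\|\le2\sqrt n(\sigma+e_l)$. Hence
$$\|a_\pi-a_\tau\|\le\|X_\pi(\theta-\theta_l)\|+\|X_\pi\theta_l-Y\|+\sigma\|\xi_\tau\|\le4\sqrt n(\sigma+e_l)<\zeta\sqrt n. \tag{10}$$
By (c), $\pi$ and $\tau$ differ in fewer than $s$ positions. By (b), $\|X_\pi-X_\tau\|\le2\eta\sqrt n\le\sqrt m/4$, so the least singular value of $X_\pi$ is at least $\sqrt m/2$. Now
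$$\theta_{l+1}-\theta=(X_\pi^\top X_\pi)^{-1}X_\pi^\top(a_\tau-a_\pi+\sigma\xi_\tau).$$
The vector $a_\tau-a_\pi$ has fewer than $s$ nonzero entries. Using (a), (b) and (10),
$$e_{l+1}\le\frac4m\cdot\eta\sqrt n\cdot4\sqrt n(\sigma+e_l)+\frac{4\sigma}{\sqrt{p_0}}\le\frac{e_l}2+\frac{5\sigma}{\sqrt{p_0}}\le\frac\zeta{10}.$$
Induction gives $e_l\le2^{-l}+10\sigma/\sqrt{p_0}$ for all $l$.

**Exact recovery.** A union bound over pairs shows that $\min_{i\ne i'}|a_i-a_{i'}|\ge\delta/n^2$ with probability at least $1-\delta/3$. If $\sigma=0$ and $4\sqrt n\,2^{-l}<\delta/n^2$, then (10) forces $\pi=\tau$, and so $\theta_{l+1}=\theta$. The failure probabilities sum to at most $\delta$ when $n\ge C\log(1/\delta)$. ∎

### B.3 Proof of Theorem 5

Normalize $\|\theta\|^2+\sigma^2=1$, so that $Z_i=\rho\langle w,X_i\rangle+\sqrt{1-\rho^2}\,\xi_i$. Let $P_{w,\tau}$ be the law of $(X,Y)$ for fixed $w$ and $\tau$. With $h_l$ the orthonormal Hermite polynomials and $\mathbb N=\{0,1,\dots\}$, define
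$$\Phi_k(w,\tau)=\sum_{\alpha\in\mathbb N^m,\ |\alpha|=k}\ \prod_{j=1}^mh_{\alpha_j}(\langle w,X_{\tau_j}\rangle)\,h_{\alpha_j}(Y_j).$$
This polynomial has degree $2k$ and is orthogonal in $L^2(Q)$ to all polynomials of lower degree. Below, $\binom{\omega+k-1}k$ denotes the number of $\alpha\in\mathbb N^\omega$ with $|\alpha|=k$.

**Lemma 13.** *In every dimension $d\ge1$ and for $\rho<1$, we have $dP_{w,\tau}/dQ=\sum_k\rho^k\Phi_k(w,\tau)$ in $L^2(Q)$. Moreover,*
$$\mathbb E_Q[\Phi_k(w,\tau)\Phi_k(w',\tau')]=\binom{\omega(\tau,\tau')+k-1}k\langle w,w'\rangle^k.$$

*Proof.* By Mehler's formula, a standard Gaussian pair with correlation $\rho$ has density $\sum_l\rho^lh_l(x)h_l(y)$ relative to an independent pair. Multiplying over $j$ gives the first claim.

For the second, integrating over $Y$ removes all products of terms with different multi-indices. For a common multi-index $\alpha$, use
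$$\mathbb E[h_l(\langle w,X_i\rangle)h_{l'}(\langle w',X_i\rangle)]=\mathbf 1\{l=l'\}\langle w,w'\rangle^l.$$
The term vanishes unless $\{\tau_j:\alpha_j>0\}=\{\tau'_j:\alpha_j>0\}$. Both patterns are increasing, so this forces $\tau_j=\tau'_j$ whenever $\alpha_j>0$. Each such $\alpha$ contributes $\langle w,w'\rangle^k$. ∎

We next bound an exponential moment of the overlap.

**Lemma 14.** *For independent uniform patterns and $0<\rho^2\le1/2$,*
$$\log\mathbb E\,(1-3\rho^2/2)^{-\omega(\tau,\tau')}\le C(1+n_{\rm eff}(\rho)).$$

*Proof.* Define $\lambda$ by $1+\lambda=(1-3\rho^2/2)^{-2}$. Convexity in $\rho^2$ gives $\lambda\le30\rho^2$. We must bound $\log\mathbb E(1+\lambda)^{\omega/2}$.

If $q<30\rho^2p$, then $p>1/16$ and $q+\rho^2\le31\rho^2$. So $n_{\rm eff}(\rho)\ge c\rho^2m$, and the bound $\omega\le m$ suffices.

Suppose now that $q\ge30\rho^2p$. Then $\kappa:=\lambda p/q\le1$. Also $\rho^2\le q$, as one checks separately for $p\ge1/2$ and $p<1/2$.

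The overlap counts indices $i$ with $S_i=S'_i=1$ and $N(i-1)=N'(i-1)$. Let $\omega_i$ be this count up to index $i$. First let both sequences be i.i.d. Bernoulli$(p)$. Put $\varphi(y)=1+(1-\kappa)^{|y|}$, with $\varphi(0)=2$, and
$$\Psi_i=(1+\lambda)^{\omega_i}\varphi(N(i)-N'(i)).$$
Condition on the past, and let $y=N(i)-N'(i)$. If $y=0$, the conditional mean of $\Psi_{i+1}/(1+\lambda)^{\omega_i}$ is $2+2\lambda p^2-2pq\kappa=\varphi(0)$. If $y\ne0$, it is
$$\varphi(y)+pq\kappa^2(1-\kappa)^{|y|-1}\le(1+pq\kappa^2)\varphi(y).$$
Since $\varphi\ge1$, we get $\mathbb E(1+\lambda)^{\omega_i}\le2e^{npq\kappa^2}$ for $i\le n$.

For uniform patterns and $i\le\lceil n/2\rceil$, Lemma 11 gives the same bound multiplied by $16$. Both patterns have $m$ elements, so reversing $[n]$ preserves the overlapping indices. The bound therefore also applies to the count on the second half. By Cauchy–Schwarz,
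$$\mathbb E(1+\lambda)^{\omega/2}\le32\exp(\lambda^2p^3n/q)\le32\exp(1800\,n_{\rm eff}(\rho)).\qquad∎$$

*Proof of Theorem 5.* Fix a unit vector $v_0$. Let $\mathcal V$ be a $1/2$-separated set of unit vectors orthogonal to $v_0$, with $|\mathcal V|\ge2$ and $\log|\mathcal V|\ge cd$. For an even integer $k\ge2$ to be chosen, let
$$w_v=\sqrt{1-1/k}\,v_0+v/\sqrt k,$$
and draw $V$ uniformly from $\mathcal V$. Let $P_v$ be the law of $(X,Y)$ when $w=w_v$.

**Reduction to one component.** The law of $(Xv_0,Y)$ under $P_v$ does not depend on $v$. Let $Q_0$ have this marginal, with the part of $X$ orthogonal to $v_0$ independent and standard Gaussian. Then
$$I(V;X,Y)\le\max_v\mathrm{KL}(P_v\|Q_0)=\max_vI_{P_v}(Xv;\,Xv_0,Y). \tag{11}$$

**Sharing the information.** Let $U_1,\dots,U_{3k/2},\xi'$ be i.i.d. $N(0,I_n)$. Generate $Y$ by applying a uniform pattern to
$$\frac\rho{\sqrt k}\sum_{l\le3k/2}U_l+\sqrt{1-3\rho^2/2}\;\xi'.$$
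Under $P_v$, the triple $(Xv_0,Xv,Y)$ has the same law as $\big((k-1)^{-1/2}\sum_{l<k}U_l,\ U_k,\ Y\big)$.

Set $J_l=I(U_l;Y,U_1,\dots,U_{l-1})$. By data processing, the right side of (11) is at most $J_k$. By exchangeability,
$$J_{l+1}\ge I(U_{l+1};Y,U_1,\dots,U_{l-1})=J_l.$$
Let $\bar U$ be the sum of all the $U_l$, normalized to have covariance $I_n$. The chain rule and the independence of the $U_l$ give
$$\frac k2J_k\le\sum_{l\le3k/2}J_l=I(\bar U;Y).$$
The pair $(\bar U,Y)$ follows the one-dimensional linear model with squared correlation $3\rho^2/2$. Relative entropy is at most the logarithm of the second moment of the likelihood ratio. Lemma 13, the identity $\sum_l\binom{\omega+l-1}ly^l=(1-y)^{-\omega}$, and Lemma 14 thus yield
$$I(\bar U;Y)\le\log\mathbb E(1-3\rho^2/2)^{-\omega}\le C(1+n_{\rm eff}(\rho)).$$

**Finishing the proof.** We have shown that $I(V;X,Y)\le C(1+n_{\rm eff}(\rho))/k$. Choose the least even $k\ge2$ for which this bound is at most $\frac14\log|\mathcal V|$. Then $k\le C(1+n_{\rm eff}(\rho)/d)$.

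By Fano's inequality, a decoder of $V$ with error probability at most $1/8$ would require
$$I(V;X,Y)\ge\tfrac78\log|\mathcal V|-0.38>\tfrac14\log|\mathcal V|.$$
So every decoder errs with probability more than $1/8$. The vectors $w_v$ are $1/(2\sqrt k)$-separated. Decoding $\widehat w$ to the nearest one shows that, for some $v$, we have $\|\widehat w-w_v\|^2\ge1/(16k)$ with probability at least $1/8$. ∎

### B.4 Robustness to the deletion pattern

*Proof of Theorem 6.* Take $A$ and $t$ as in the proof of Theorem 2. We may assume $q\le\gamma^2/(2A)$ and $\gamma^2n\ge4A(d+t)$. Then $p\ge1/2$, and $\phi:=q/(\gamma^2p)\le1/A$. Let $T=t+A^2\phi^2d$, so that $T\le t+d$. Use the schedule
$$r_*=1,\qquad K=\min\{k\ge0:npq/3^k\le T\},\qquad H_k=V_k+T,\quad\text{where }V_k=npq/r_k.$$
Condition (F) holds, $H_k$ is nondecreasing, and $t\le H_0\le2T$.

If $K=0$, then $\sqrt{dH_0}+H_0\le4(d+t)\le4\Lambda_0^2/A$.

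If $K\ge1$, then $V_k>3^{k-1}T$ for all $k\ge0$, so $t+k\le H_k\le4V_k$. Since $V_k=\phi\Lambda_k^2$, we have $H_k\le4\Lambda_k^2/A$. Since $d\le T/(A\phi)^2\le3V_k/(A\phi)^2$, we have $dH_k\le12\Lambda_k^4/A^2$.

In both cases Lemma 12 applies, with $\Lambda_K^2\ge\gamma^2n/4$. The enumeration examines at most $e^{2C_0T}\le\delta^{-C}\exp(Cq^2d/\gamma^4)$ vectors, and the other steps take polynomial time. ∎

For Theorem 7, we construct patterns whose local deletion rate varies at every scale. Two such patterns rarely overlap.

**Lemma 15.** *There is a distribution $\nu$ on patterns such that, for independent $\tau,\tau'\sim\nu$ and all $k\ge1$,*
$$\mathbb E\binom{\omega(\tau,\tau')}k\le\Gamma^k,\qquad\Gamma=\frac{32(1+\log n)\log_2n}{\min\{p,q\}}.$$

*Proof.* Consider the tent functions $\varphi_{\ell,z}(y)=(2\ell-|y-z|)_+$, where $\ell\in\{1,2,4,\dots\}$, $z\in\ell\mathbb Z$, and $[z-2\ell,z+2\ell]\subseteq[0,n]$. Let $\epsilon=\min\{p,q\}/(4\log_2n)$. With independent coefficients $\xi_{\ell,z}$ uniform on $[-1,1]$, put
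$$F(y)=py+\epsilon\sum_{\ell,z}\xi_{\ell,z}\,\varphi_{\ell,z}(y).$$
There are at most $\log_2n$ scales, and at most four tents of each scale are nonconstant on any interval $[i-1,i]$. Hence $F(i)-F(i-1)\in[0,1]$. Also $F(0)=0$ and $F(n)=m$. So $N(i)=\lfloor F(i)\rfloor$ is the counting function of a pattern, and we let $\nu$ be its law.

Condition on $\tau'$. Fix $0=i_0<i_1<\dots<i_k\le n$, and set $g_s=\min\{i_s-i_{s-1},\,n-i_s\}$. We claim that
$$\mathbb P\big(N(i_s)=N'(i_s)\text{ for }s=1,\dots,k\big)\le\prod_{s=1}^k\frac4{\epsilon(g_s+1)}. \tag{12}$$
If $g_s\le2$, the corresponding factor is at least one, and we drop that constraint.

If $g_s\ge3$, choose a scale $\ell\in(g_s/6,\,g_s/3]$ and $z\in\ell\mathbb Z$ with $|z-i_s|\le\ell$. This tent is supported in $[i_{s-1},n]$, vanishes at $i_1,\dots,i_{s-1}$, and is at least $\ell$ at $i_s$. In particular, the chosen tents are distinct.

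Condition on all other coefficients, and reveal the chosen ones in increasing order of $s$. At step $s$, the value $F(i_s)$ is uniform on an interval of length at least $2\epsilon\ell$, and later coefficients do not change it. It falls in $[N'(i_s),N'(i_s)+1)$ with probability at most $3/(\epsilon g_s)\le4/(\epsilon(g_s+1))$. This proves (12).

Every overlapping index $i$ satisfies $N(i)=N'(i)$. So $\mathbb E\binom\omega k$ is at most the sum of the right side of (12) over $i_1<\dots<i_k$. For each value of $i_{s-1}$, we have $\sum_{i_s}1/(g_s+1)\le2(1+\log n)$. Summing over $i_k,\dots,i_1$ in turn gives $\Gamma^k$. ∎

*Proof of Theorem 7.* Take $\nu$ from Lemma 15, and let $\bar\Phi_k=\mathbb E_{w,\tau}\Phi_k(w,\tau)$. By Lemma 13, every polynomial $f$ of degree at most $D$ satisfies
$$\mathbb E_Pf-\mathbb E_Qf=\sum_{1\le k\le D/2}\rho^k\,\mathbb E_Q\big[(f-\mathbb E_Qf)\bar\Phi_k\big].$$
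The identity extends to $\rho=1$ by continuity. The $\bar\Phi_k$ are orthogonal, so Cauchy–Schwarz and Lemma 13 give
$$(\mathbb E_Pf-\mathbb E_Qf)^2\le\operatorname{Var}_Qf\sum_{1\le k\le D/2}\rho^{2k}\,\mathbb E\binom{\omega+k-1}k\,\mathbb E\langle w,w'\rangle^k, \tag{13}$$
where $(w',\tau')$ is an independent copy of $(w,\tau)$.

Grouping multi-indices by the size of their support and applying Lemma 15,
$$\mathbb E\binom{\omega+k-1}k=\sum_{j=1}^k\binom{k-1}{j-1}\mathbb E\binom\omega j\le(1+\Gamma)^k.$$
The moment $\mathbb E\langle w,w'\rangle^k$ vanishes for odd $k$. For even $k$ it equals $(k-1)!!/\big(d(d+2)\cdots(d+k-2)\big)$, which is at most $(k/d)^{k/2}$.

For a suitable constant in the definition of $x$, we have $\rho^4(1+\Gamma)^2D/d\le x$. The sum in (13) is then at most $\sum_{l\ge1}x^l\le2x$. ∎
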